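# Gaussian Mixtures on the Tangent Bundle of a Symmetric Space Are Determined by Their Wrappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilson, Needham, Park, Kundu and Srivastava compare populations on a manifold through a Wasserstein-type distance between Gaussian mixtures on its tangent bundle. The observed population is the image of such a mixture under the exponential map. We ask whether this image determines the mixture, as it must if the distance is to be a function of the populations. We prove that it does on every Riemannian symmetric space, and on every manifold finitely covered by one. The rank, the number of components, the base points and the positive-definite covariances are arbitrary. The result covers compact Lie groups, Grassmannians, positive-definite matrices, and products with correlated factors. For boundedly many components in a compact parameter set, we also show that finitely many moments control the distance through a Hölder inequality.

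## 1 Introduction

A common model for manifold-valued data draws a Gaussian tangent vector and follows the geodesic that it defines. The law of the endpoint is a *wrapped Gaussian*. Wilson et al. [18], building on [5, 12], represent a population by a mixture of centered Gaussians in several tangent spaces, and derive a computable distance between such mixtures. They prove that a mixture is identifiable as a measure on the tangent bundle [18, Proposition 6], and regard it as a stand-in for its wrapping.

An observation, however, records neither the base point nor the geodesic. This leads to our question: *can two different Gaussian mixtures on the tangent bundle wrap to the same population?* If so, one population would have two descriptions at positive distance from each other. We show that this never happens on a symmetric space. The difficulties come from the compact factors.

1. **Absence of tails.** The Euclidean argument [17, 20] isolates a component that dominates at infinity. On a compact space, each value of the density is a sum over infinitely many geodesics.
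2. **Cancellation of singularities.** Wrapped densities blow up at conjugate points, but these singularities do not separate the components. On $\mathbb S^3$, an isotropic wrapped Gaussian has density $u(r)/\sin^2r$, with $u$ smooth, even and $2\pi$-periodic. Any three with a common base point have a nontrivial combination with $u(0)=u(\pi)=0$, which is smooth.
3. **Correlation between factors.** A wrapped Gaussian on a product need not be a product measure, and its conditional laws can be infinite mixtures. Identifiability on the factors therefore does not settle the product.

Earlier identifiability results on curved or compact domains include Kent's for directional exponential families [11], and that of Holzmann, Munk and Stratmann for wrapped normals on the circle [10]. Hertrich, Ba and Steidl [9] record the case of full covariances on a flat torus as apparently open. Chevallier et al. [3] study the densities of wrapped distributions on symmetric spaces. De Surrel et al. [6] show that, on positive-definite matrices, allowing nonzero tangent means makes even one component non-identifiable. Here the Gaussians are centered, as in [18].

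The paper makes three contributions.

1. It proves that wrapped Gaussians are linearly independent on every manifold finitely covered by a symmetric space (Theorem 1).
2. It deduces that the distance of [18] is a metric on the populations themselves (Corollary 1).
3. It shows that this distance can be estimated from samples at a polynomial rate (Theorem 2).

Section 2 collects background. Section 3 proves identifiability, first in nonpositive curvature and then by unwrapping one compact factor at a time. Section 4 gives the applications, and Section 5 concludes.

## 2 Background on Wrapped Gaussians and Symmetric Spaces

Manifolds are connected and complete, and "analytic" means real analytic.

### 2.1 Gaussian Mixtures and Their Wrappings

Write $\rho_\Sigma$ for the centered Gaussian density with positive-definite covariance $\Sigma$.

**Definition 1.** The *Gaussian* $N(m,\Sigma)$ on $T\mathcal M$ is the measure $\rho_\Sigma(v)\,dv$ on the fiber $T_m\mathcal M$. A *Gaussian mixture* is a finite convex combination of Gaussians. The *wrapping* of a measure $\mu$ on $T\mathcal M$ is $\bar\mu=\exp_\#\mu$. We call $\mathcal M$ *separating* if the wrappings of distinct Gaussians are linearly independent.

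Let $J$ be the absolute Jacobian of $\exp_m$. By the area formula, the wrapping of $N(m,\Sigma)$ has density
$$x\mapsto\sum_{v\in\exp_m^{-1}(x)}\frac{\rho_\Sigma(v)}{J(v)}.\tag{1}$$

**Lemma 1.** *If a finite Riemannian cover of $\mathcal M$ is separating, then so is $\mathcal M$.*

*Proof.* Fix a lift $x'$ of $x$. Geodesics from $m$ to $x$ correspond bijectively to geodesics from lifts of $m$ to $x'$. So the pullback of (1) is the sum of the wrapped densities of the lifted Gaussians. Distinct Gaussians have disjoint sets of lifts. ∎

**Products.** A Gaussian based at $(p,q)\in X\times\mathcal M'$ is the law of
$$(LY+U,\;Y),\tag{2}$$
where $U\in T_pX$ and $Y\in T_q\mathcal M'$ are independent centered Gaussian vectors with covariances $A$ and $S$, and $L$ is linear. The covariance $\Sigma$ and the triple $(A,L,S)$ determine each other.

### 2.2 Symmetric Spaces

Every Riemannian symmetric space has a finite Riemannian cover
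$$X_1\times\dots\times X_s\times\mathbb T\times\mathcal H.\tag{3}$$
Here the $X_j$ are irreducible, simply connected and of compact type, $\mathbb T$ is a flat torus, and $\mathcal H$ is the product of a Euclidean space and a symmetric space of noncompact type [19, §8.3]. Factors may be absent.

**Compact factors.** Let $X$ be one of the $X_j$, and let $G$ be the identity component of its isometry group. The stabilizer $K=K_p$ of a point $p$ is connected. Write $\mathfrak g=\mathfrak k_p\oplus\mathfrak p$ with $\mathfrak p=T_pX$. Choose a maximal abelian subspace $\mathfrak a\subset\mathfrak p$, and let $\Delta$ list the positive restricted roots with multiplicity. Put
$$D(H)=\prod_{\alpha\in\Delta}\alpha(H),\qquad\delta(H)=\prod_{\alpha\in\Delta}\sin\alpha(H),$$
$$\Gamma=\{H\in\mathfrak a:\alpha(H)\in\pi\mathbb Z\text{ for all }\alpha\},\qquad\Gamma_0=\{H\in\mathfrak a:\exp_pH=p\}.$$
These are lattices, and $\Gamma_0$ has finite index in $\Gamma$. The hyperplanes making up $\{\delta=0\}$ are *walls*, and the components of their complement are *alcoves*. A point $\exp_p(kH)$ is *regular* if $\delta(H)\ne0$. We use the following standard facts [8, Chapters VII and VIII].

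**(S1)** We have $K\mathfrak a=\mathfrak p$. The group $K$ acts irreducibly on $\mathfrak p$, and the Weyl group acts irreducibly and nontrivially on $\mathfrak a$.

**(S2)** We have $J(kH)=|\delta(H)/D(H)|$. The preimage of a regular point $\exp_p(kH)$ is $k(H+\Gamma_0)$. The nonregular points form a closed set, covered by countably many smooth images of manifolds of dimension at most $\dim X-2$.

**(S3)** The map $(k,H)\mapsto\exp_p(kH)$ is a submersion where $\delta\neq0$. Every Killing field has a lift whose product with $\delta$ is analytic on $K\times\mathfrak a$. Indeed, at $\exp_pH$, the Killing field of a root vector in $\mathfrak p$ is $\pm\cot\alpha(H)$ times that of its partner in $\mathfrak k_p$.

**(S4)** The finite abelian group $Z=\Gamma/\Gamma_0$ acts freely by the isometries $\exp_p(kH)\mapsto\exp_p(k(H+\gamma))$, which commute with $G$. Two points $q,q'$ lie in the same $Z$-orbit exactly when $\mathfrak k_q=\mathfrak k_{q'}$. Otherwise $\mathfrak k_q$ and $\mathfrak k_{q'}$ generate $\mathfrak g$, by (S1).

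## 3 Identifiability of Wrapped Gaussian Mixtures

### 3.1 Nonpositive Curvature

We begin by adapting the dominance arguments of [17, 20, 10].

**Proposition 1.** *The space $\mathcal H$ is separating.*

*Proof.* In this proof write $\mathcal H=G/K$, with origin $o$ and with $G$ acting on the Euclidean factor by translations. Take an Iwasawa decomposition $G=\mathcal Ue^{\mathfrak a}K$, with open positive chamber $\mathfrak a^+$.

Suppose that a linear relation involves distinct Gaussians $N(m_i,\Sigma_i)$, all with nonzero coefficients. For $k\in K$ there is a unique
$$g_i(k)=k\,u_i(k)\,e^{B_i(k)},\qquad u_i(k)\in\mathcal U,\quad B_i(k)\in\mathfrak a,$$
with $g_i(k)o=m_i$. It is analytic in $k$, and it runs over all elements of $G$ taking $o$ to $m_i$. Let $Q_i(k)$ be the pullback of the form $\Sigma_i^{-1}$ to $\mathfrak a$ by $dg_i(k)$.

The maps $k\mapsto(Q_i(k),B_i(k))$ are pairwise distinct. If $m_i=m_j$, this holds because the spaces $dg_i(k)\mathfrak a$ cover $T_{m_i}\mathcal H$. If $m_i\ne m_j$, choose $k$ such that $m_j=g_i(k)e^{H_0}o$ with $H_0\in\mathfrak a$. Then $B_j(k)-B_i(k)=H_0\neq0$. By analyticity, we can fix one $k$ at which all the pairs differ.

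Let $x_t=ke^{tH}o$ with $H\in\mathfrak a^+$. The elements $e^{-tH}u_i^{-1}e^{tH}$ tend to the identity exponentially fast, and $\log_{m_i}$ is 1-Lipschitz. Hence
$$\log_{m_i}x_t=dg_i(tH-B_i)+O(e^{-ct}).$$
The function $\log J$ is Lipschitz, being $K$-invariant and equal to $\sum_\alpha\log(\sinh\alpha/\alpha)$ on $\mathfrak a$. So the $i$th density at $x_t$ is
$$J(tH)^{-1}\exp\big(-\tfrac12t^2Q_i(H,H)+tQ_i(H,B_i)+O(1)\big).$$
For generic $H$, these polynomials in $t$ are distinct. One density then dominates all the others as $t\to\infty$, a contradiction. ∎

**Proposition 2.** *The space $\mathbb T\times\mathcal H$ is separating.*

*Proof.* First, the functions $\lambda\mapsto e^{-\langle A\lambda,\lambda\rangle/2+i\langle\lambda,x\rangle}$ on the dual lattice are linearly independent for distinct pairs $(A,x)$, $x\in\mathbb T$. To see this, write a nontrivial relation as $\sum_Ae^{-\langle A\lambda,\lambda\rangle/2}P_A(\lambda)=0$, where each $P_A$ is a nonzero combination of characters. Choose $\lambda_1$ for which the numbers $\langle A\lambda_1,\lambda_1\rangle$ are distinct. Let $A$ give the least of them, and choose $\lambda_0$ with $P_A(\lambda_0)\ne0$. The relation forces $P_A(\lambda_0+n\lambda_1)\to0$. This is impossible for a nonzero almost periodic sequence.

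Now take a relation on $\mathbb T\times\mathcal H$ with coefficients $c_j$, and use (2). At $y\in\mathcal H$, the Fourier coefficients of the $j$th density are
$$e^{-\langle A_j\lambda,\lambda\rangle/2+i\langle\lambda,x_j(y)\rangle}F_j(y),\qquad x_j(y)=p_j+L_j\log_{q_j}y,$$
where $F_j$ is the wrapped density of $N(q_j,S_j)$. Group the indices by the pair consisting of $A_j$ and the map $x_j:\mathcal H\to\mathbb T$. Distinct analytic maps differ almost everywhere, so $\sum c_jF_j=0$ within each group. The pairs $(q_j,S_j)$ in a group are distinct, because $q_j$ and $x_j$ determine $p_j$ and $L_j$. Proposition 1 gives $c_j=0$. ∎

### 3.2 Singularities on a Compact Factor

We return to $X=G/K$ as in Section 2.2, and fix a character $\chi$ of $Z$.

**Definition 2.** An entire function $f$ on $\mathfrak p\otimes\mathbb C$ is *admissible of type $a>0$* if, for some $C,\varepsilon>0$,
$$|f(u+iv)|\le Ce^{-\varepsilon|u|^2+a|v|^2}\qquad(u,v\in\mathfrak p).$$
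Its *twisted wrapping* $\mathcal W_p^\chi f$ is the density of $\sum_{z\in Z}\chi(z)(z^{-1}\circ\exp_p)_\#(f\,dv)$.

For a function $F$ on $X$, write $\widetilde F(k,H)=F(\exp_pkH)$. If $F=\mathcal W_p^\chi f$, then (S2) gives
$$|\delta(H)|\,\widetilde F(k,H)=\sum_{\gamma\in\Gamma}\chi(\gamma)\,|D(H+\gamma)|\,f(k(H+\gamma)).$$
On an alcove $\mathcal A$, the signs of $\delta(H)$ and of each $D(H+\gamma)$ are constant. Thus $\delta\widetilde F$ agrees on $K\times\mathcal A$ with
$$\Theta_{\mathcal A}(k,H)=\sum_{\gamma\in\Gamma}\epsilon_{\mathcal A}(\gamma)\chi(\gamma)D(H+\gamma)f(k(H+\gamma)),\qquad\epsilon_{\mathcal A}(\gamma)=\pm1.\tag{4}$$
In a small complex neighborhood of any real $(k,H)$, the imaginary part of $k(H+\gamma)$ is at most a small multiple of $1+|\gamma|$. The series therefore converges uniformly there. So $\Theta_{\mathcal A}$ is analytic on all of $K\times\mathfrak a$, and $F$ is smooth at regular points.

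**Lemma 2.** *Let $F=\mathcal W_p^\chi f$ with $f$ admissible. If $F$ is smooth near $\exp_p(k_0H_0)$, then $\Theta_{\mathcal A}$ is the same for all alcoves whose closures contain $H_0$. Moreover, the singular support of $F$ is $K$-invariant.*

*Proof.* Each such $\Theta_{\mathcal A}$ has the same Taylor series at $(k_0,H_0)$ as the smooth function $\delta\widetilde F$. Since $K\times\mathfrak a$ is connected, this proves the first claim.

Let $\mathcal D$ be a product of Killing fields. By (S3) and the first claim,
$$\widetilde{\mathcal DF}=\Theta'/\delta^j$$
off the walls near $K\times\{H_0\}$, for some $j$ and one analytic function $\Theta'$ on $K\times\mathfrak a$. The quotient is bounded near $(k_0,H_0)$. So for each wall $E$ through $H_0$, the function $\Theta'$ vanishes on an open part of $K\times E$ to at least the order of $\delta^j$. By analyticity it does so on all of $K\times E$. Near $H_0$, the function $\delta^j$ is a unit times a product of powers of the equations of these walls. Hence the quotient is analytic, and bounded, near $K\times\{H_0\}$.

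Let $O$ be the union of the $K$-translates of the open set on which $F$ is smooth. Suppose regular points $\exp_p(k_nH_n)$ converge to a point of $O$. We may take $H_n$ bounded and, along a subsequence, convergent to some $H_0$. Then $F$ is smooth near $\exp_p(k_0H_0)$ for some $k_0$, so $\mathcal DF$ is bounded along this subsequence. Thus every $\mathcal DF$ is locally bounded on $O$.

By (S2), almost every line parallel to a coordinate axis misses the nonregular set. These pointwise derivatives are therefore distributional derivatives. Killing fields span the tangent spaces, so Sobolev embedding shows that $F$ is smooth on $O$. ∎

**Proposition 3.** *Let $P\subset X$ be a finite set of points in distinct $Z$-orbits, and let $f_p$ be admissible on $T_pX$. If $\sum_{p\in P}\mathcal W_p^\chi f_p=0$, then every summand is smooth.*

*Proof.* Let $B_p$ be the singular support of $\mathcal W_p^\chi f_p$. The union $B=\bigcup_pB_p$ is closed and nowhere dense. Suppose it is nonempty, and choose $x\in B$ for which $I=\{p:x\in B_p\}$ has the fewest elements. The relation gives $|I|\ge2$.

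Take a connected open neighborhood $V$ of $x$ that misses $B_p$ for all $p\notin I$. By minimality, $B\cap V=B_p\cap V$ for every $p\in I$. Choose distinct $p,q\in I$. By Lemma 2, $B\cap V$ is invariant under the local flows of both $\mathfrak k_p$ and $\mathfrak k_q$.

These fields are bracket generating, by (S4). By the Chow–Rashevskii theorem [4], concatenations of their integral curves inside $V$ join any two points of $V$. Hence $V\subset B$, a contradiction. ∎

### 3.3 Angular Frequencies of Smooth Wrappings

Smoothness restricts how $f$ varies from one flat through $p$ to another. Define
$$\Phi_f(\lambda,k)=\int_{\mathfrak a}D(H)f(kH)e^{-i\langle\lambda,H\rangle}dH,$$
and let $\Lambda_\chi$ be the set of $\lambda\in\mathfrak a$ with $e^{-i\langle\lambda,\gamma\rangle}=\chi(\gamma)$ for all $\gamma\in\Gamma$. This is a coset of a lattice of full rank. For the rest of Section 3, $n$ runs over positive integers congruent to $1$ modulo $|Z|$, so that $n\Lambda_\chi\subset\Lambda_\chi$.

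A *circle* in $K$ means a nontrivial one-parameter subgroup $k_t=e^{t\xi}$ with $k_{2\pi}=1$. The generators of circles span $\mathfrak k_p$.

**Lemma 3.** *Let $f$ be admissible of type $a$, and suppose that $F=\mathcal W_p^\chi f$ is smooth.*

1. *For $\lambda\in\Lambda_\chi$, we have $\Phi_f(\lambda,k)=\int_{\mathfrak a/\Gamma}\delta(H)\widetilde F(k,H)e^{-i\langle\lambda,H\rangle}dH$.*
2. *For each circle $k_t$ and each $B>0$, there is an $R$, depending only on $X$, $\xi$, $a$ and $B$, with the following property. For $k\in K$ and $\lambda\in\Lambda_\chi$, the function $t\mapsto\Phi_f(n\lambda,k_tk)$ is uniformly within $O(e^{-Bn^2})$ of a trigonometric polynomial of degree at most $Rn$.*

*Proof.* By Lemma 2, all the functions $\Theta_{\mathcal A}$ coincide with $\Theta=\delta\widetilde F$. Use the alcove $\mathcal A=\{0<\alpha<\pi\text{ for all }\alpha\in\Delta\}$. Then $\epsilon_{\mathcal A}(\gamma)$ is the sign of $D$ on $\mathcal A+\gamma$.

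The function $\Theta$ is periodic under each $\gamma_0\in2\Gamma_0$. So (4) is unchanged when $\epsilon_{\mathcal A}(\gamma)$ is replaced by $\epsilon_{\mathcal A}(\gamma+\gamma_0)$. Let $\gamma_0$ tend to infinity along a ray in the open positive chamber. Each sign eventually becomes $+1$, and dominated convergence gives
$$\Theta(k,H)=\sum_{\gamma\in\Gamma}\chi(\gamma)D(H+\gamma)f(k(H+\gamma)).\tag{5}$$
Unfolding this sum proves part 1.

For part 2, put
$$\Theta_l(H)=\frac1{2\pi}\int_0^{2\pi}\Theta(k_tk,H)e^{-ilt}dt.$$
By (5), this function is entire and $\Gamma_0$-periodic. It is bounded by $Ce^{(a+1)|\operatorname{Im}H|^2}$, with $C$ independent of $k$ and $l$.

A polynomial of degree $j$ on $\mathfrak p$, evaluated at $k_tkH$, has frequencies at most $j\|\xi\|$ in $t$. Apply this to the Taylor polynomials of the smooth function $F\circ\exp_p$. It follows that $\Theta_l$ vanishes at $0$ to order at least $|l|/\|\xi\|$.

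Lemma 6 in the appendix now gives $|\Theta_l|\le C'e^{-cl^2}$ on $\mathfrak a$, where $c>0$ depends only on $X$, $\xi$ and $a$. By part 1, the $l$th Fourier coefficient of $t\mapsto\Phi_f(n\lambda,k_tk)$ is $O(e^{-cl^2})$, uniformly in $n$. Truncate the Fourier series at $|l|\le Rn$, where $cR^2>B$. ∎

### 3.4 Unwrapping a Compact Factor

Consider $X\times\mathcal M'$, with $\mathcal M'$ of the form (3).

**Slices.** For a Gaussian written as in (2), put
$$\nu_y=\sum_{Y\in\exp_q^{-1}(y)}\frac{\rho_S(Y)}{J(Y)}\,[LY],$$
where $[b]$ is the unit mass at $b\in\mathfrak p$. Then $\nu_y(db)\,dy$ is the law of $(LY,\exp_qY)$. The wrapped density on the slice $X\times\{y\}$ is the density of $(\exp_p)_\#(\rho_A*\nu_y)$.

For almost every $y$, the set $\exp_q^{-1}(y)$ is a translate of a discrete subgroup, and $1/J$ has polynomial growth on it, by (S2). So $\int e^{\varepsilon|b|^2}d\nu_y<\infty$ for some $\varepsilon>0$. Hence $\rho_A*\nu_y$ is admissible of type $\|A^{-1}\|/2$. This type does not depend on $y$.

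A *slice family* is a finite sum
$$f_y=\sum_ic_i\,\rho_{A_i}*\nu_{i,y},\qquad c_i\in\mathbb C,$$
built in this way from Gaussians based at points $(p,q_i)$.

**Lemma 4.** *Suppose that all $L_i\ne0$, and that $\sum_ic_i\nu_{i,y}$ is supported in one fixed ball for almost every $y$. Then it vanishes for almost every $y$.*

*Proof.* Write $\mathcal M'=\mathcal C\times\mathcal H$ with $\mathcal C$ compact. Split $q_i=(q_i',q_i'')$ and $L_i=(L_i',L_i'')$ accordingly. Let $\psi$ be a Laplace eigenfunction on $\mathcal C$. It lies in a finite-dimensional representation of the isometry group, so $\psi\circ\exp_{q_i'}$ is entire of exponential type.

Multiply $\nu_{i,y}(db)\,dy$ by $\psi$ and integrate out $\mathcal C$. The resulting measure on $\mathfrak p\times\mathcal H$ is carried by the closed connected analytic submanifold
$$E_i=\{(b,y''):b\in L_i''\log_{q_i''}y''+\operatorname{im}L_i'\}.$$
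Its density on $E_i$ is analytic. Indeed, up to an analytic Jacobian, it is the integral of a Gaussian times $\psi\circ\exp_{q_i'}$ over a translate of $\ker L_i'$.

Distinct manifolds $E_i$ carry mutually singular measures, because their intersection is a proper analytic subset of one of them. So we may add the densities with a common $E_i$ and treat each sum separately. Each sum vanishes on the open part of $E_i$ where $b$ is outside the closed ball. That part is nonempty because $L_i\neq0$. Hence the sum vanishes identically. Eigenfunctions span a dense subspace of $C(\mathcal C)$, and the claim follows. ∎

**Asymptotics.** Let $Q_A(k)$ be the compression of $k^{-1}A^{-1}k$ to $\mathfrak a$. Let $h_A(k,b)$ be the point at which $H\mapsto\rho_A(kH-b)$ is largest. It is linear in $b$ and analytic in $k$. For fixed $\lambda$, put
$$\tau_A(k)=\tfrac12\langle Q_A(k)^{-1}\lambda,\lambda\rangle,\qquad\beta_A(k,b)=\langle\lambda,h_A(k,b)\rangle.$$
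On $\mathfrak a$, the function $\rho_A(kH-b)$ is a bounded positive multiple of the Gaussian density with mean $h_A$ and covariance $Q_A^{-1}$. The integral of that density against $D(H)e^{-in\langle\lambda,H\rangle}$ is
$$e^{-n^2\tau_A-in\beta_A}\;\mathbb E\,D(h_A-inQ_A^{-1}\lambda+\zeta),$$
where $\zeta$ is centered Gaussian with covariance $Q_A^{-1}$.

Group a slice family as $f_y=\sum_A\rho_A*\nu_{A,y}$. The measures $\nu_{A,y}$ have all moments, so uniformly in $k$,
$$\Phi_{f_y}(n\lambda,k)=n^{|\Delta|}\sum_Ae^{-n^2\tau_A(k)}\left(\int w_A(k,b)e^{-in\beta_A(k,b)}d\nu_{A,y}(b)+O(1/n)\right).\tag{6}$$
Here $w_A$ is bounded and continuous. It is nonzero whenever $D(Q_A(k)^{-1}\lambda)\ne0$.

**Proposition 4.** *Let $f_y$ be a slice family such that $\mathcal W_p^\chi f_y$ is smooth for almost every $y$. Then, for almost every $y$, $f_y$ is a linear combination of centered isotropic Gaussian densities.*

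*Proof.* Remove the terms with $A_i$ scalar and $L_i=0$. Their contribution to $\Phi$ is independent of $k$. So the conclusion of Lemma 3(2) holds for what remains, with $R$ independent of $y$. We keep the notation $f_y$ for the remainder, and discard each $A$ for which $\nu_{A,y}=0$ almost everywhere. Suppose that some $A$ is left.

*Step 1: choosing a frequency.* By (S1), the function $Q_A$ determines $A$, and it is constant only for scalar $A$. The set $\Lambda_\chi$ lies in no algebraic hypersurface. We can therefore choose $\lambda\in\Lambda_\chi$ such that:

- the functions $\tau_A$ are pairwise distinct;
- $\tau_A$ is nonconstant for each nonscalar $A$;
- $D(Q_A(1)^{-1}\lambda)\ne0$ for each $A$.

Let $\tau=\min_A\tau_A$. By analyticity, the minimum is attained by a single $A$ on a dense open subset of $K$.

For $b\ne0$, the function $\beta_A(\cdot,b)$ is nonconstant. To see this, write $b=k_1H$. For $k$ in the normalizer of $\mathfrak a$, we have $\beta_A(k_1k,b)=\langle\lambda,k^{-1}H\rangle$. By (S1), these numbers have mean zero over the Weyl group and are not all zero.

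Given $y$, call $k$ *generic* if, for each $A$, we have $D(Q_A(k)^{-1}\lambda)\ne0$ and the numbers $|Z|\beta_A(k,b)$ are distinct modulo $2\pi$ as $b$ runs over the atoms of $\nu_{A,y}$. There are countably many atoms, so almost every $k$ is generic. For generic $k$ and absolutely summable coefficients $s_b$ indexed by these atoms,
$$\sum_bs_be^{-in\beta_A(k,b)}\longrightarrow0\quad\text{implies that all }s_b=0.\tag{7}$$
This follows on multiplying by $e^{in\beta_A(k,b_0)}$ and taking Cesàro means.

*Step 2: a dominant covariance is scalar.* Suppose a nonscalar $A$ is the only minimizer on a nonempty open set $V\subset K$. Choose $y$ satisfying the smoothness hypothesis, with $\nu_{A,y}\ne0$. Choose a generic $k\in V$ with $d\tau_A(k)\ne0$. There are a circle $k_t$, an interval $I$ and an $\eta>0$ such that $\tau(k_tk)\ge\tau(k)+2\eta$ on $I$. By (6),
$$\sup_{t\in I}|\Phi_{f_y}(n\lambda,k_tk)|=O\big(n^{|\Delta|}e^{-n^2(\tau(k)+2\eta)}\big).$$

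A trigonometric polynomial $T$ of degree at most $j$ satisfies $\sup|T|\le C_I^{\,j}\sup_I|T|$; see [13]. Apply this to the approximation in Lemma 3(2), with $B=\tau(k)+2\eta$. The loss is only $e^{O(n)}$, so at $t=0$ we obtain
$$\Phi_{f_y}(n\lambda,k)=O\big(e^{-n^2(\tau(k)+\eta)}\big).$$
By (6) and (7), this forces $\nu_{A,y}=0$, a contradiction.

Thus the continuous function $\tau$ takes finitely many values on a dense subset of the connected group $K$. It is a constant $\tau_0$.

*Step 3: the centers are bounded.* Let the scalar covariance $A$ be the only minimizer on a nonempty open set $V$. Now $\beta_A(k,b)=\langle k\lambda,b\rangle$. Fix a circle $k_t=e^{t\xi}$. For almost any $y$ and generic $k\in V$, put
$$\Psi_n(t)=n^{-|\Delta|}e^{n^2\tau_0}\,\Phi_{f_y}(n\lambda,k_tk).$$
These functions are uniformly bounded, by (6). By Lemma 3(2), $\Psi_n$ is within $o(1)$ of a trigonometric polynomial of degree at most $Rn$. The number $R$ is independent of $y$ and $k$.

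Let $\psi$ be a Schwartz function whose transform $\hat\psi(r)=\int\psi(s)e^{-irs}ds$ vanishes on $[-R,R]$. Then $\int\Psi_n(s/n)\psi(s)\,ds\to0$. By (6) and dominated convergence, the same integral equals
$$\int w_A(k,b)\,\hat\psi(\langle\xi k\lambda,b\rangle)\,e^{-in\langle k\lambda,b\rangle}\,d\nu_{A,y}(b)+o(1).$$
By (7), $\hat\psi(\langle\xi k\lambda,b\rangle)=0$ for every atom $b$. Varying $\psi$ gives $|\langle\xi k\lambda,b\rangle|\le R$. By continuity, this holds for all $k\in V$.

The vectors $k\lambda$ with $k\in V$ span $\mathfrak p$, by analyticity and (S1). Also $[\mathfrak k_p,\mathfrak p]=\mathfrak p$. So finitely many vectors $\xi k\lambda$, chosen independently of $y$, span $\mathfrak p$. Hence $\nu_{A,y}$ is supported in one fixed ball for almost every $y$. All its terms have $L_i\ne0$, so it vanishes by Lemma 4. This contradiction completes the proof. ∎

**Isotropic relations.** The remaining case uses the smoothing of products of zonal measures, an idea due to Ragozin [15].

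**Lemma 5.** *In Proposition 3, suppose that each $f_p$ is a finite combination of centered isotropic Gaussian densities. Then all $f_p=0$.*

*Proof.* Each $F_p=\mathcal W_p^\chi f_p$ is smooth and $K_p$-invariant. Let $E_p$ be the orthogonal projection of $L^2(X)$ given by averaging over $K_p$.

For distinct $p,q\in P$, the groups $K_p$ and $K_q$ generate $G$. By the theorems of Baire and Sard, the product map $(K_p\times K_q)^j\to G$ has a point of full rank for some $j$. It is analytic on a connected manifold, so it has full rank almost everywhere. Hence $(E_pE_q)^j$ is convolution with a function in $L^1(G)$, and is compact. The positive operator $E_pE_qE_p=(E_qE_p)^*E_qE_p$ thus has a compact power. It follows that $E_qE_p$ is compact, and so is its adjoint.

These projections preserve the Laplace eigenspaces. So the norm of $E_pE_q$ on an eigenspace tends to zero as the eigenvalue grows. The components $u_p$ of the $F_p$ in one eigenspace satisfy
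$$u_p=-\sum_{q\ne p}E_pE_qu_q.$$
They therefore vanish for all large eigenvalues.

Thus $F_p$ is a finite sum of eigenfunctions, and $\delta\widetilde F_p(1,\cdot)$ is a trigonometric polynomial. By Lemma 3(1), $\Phi_{f_p}(\lambda,1)=0$ for all but finitely many $\lambda\in\Lambda_\chi$. Choose $\lambda\in\Lambda_\chi$ with $D(\lambda)\neq0$. If $f_p\ne0$, then its term of least variance dominates in (6), so $\Phi_{f_p}(n\lambda,1)\ne0$ for large $n$. Hence $f_p=0$. ∎

**Proposition 5.** *If $\mathbb R^{\dim X}\times\mathcal M'$ is separating, then so is $X\times\mathcal M'$.*

*Proof.* Suppose $\sum_ic_i\bar\eta_i=0$ for distinct Gaussians $\eta_i$ based at $(p_i,q_i)$. Choose a set $P$ of representatives for the $Z$-orbits of the $p_i$. Write $p_i=z_ip$ with $p\in P$ and $z_i\in Z$. For each character $\chi$, define
$$f^\chi_{p,y}=\sum_{i:\,p_i\in Zp}\chi(z_i)\,c_i\,(\rho_{A_i}*\nu_{i,y})\circ dz_i.$$
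This is a slice family, since $dz_i:T_pX\to T_{p_i}X$ is an isometry.

Restrict the relation to $X\times\{y\}$ and apply $\sum_z\chi(z)(z^{-1})_\#$. For almost every $y$, this gives
$$\sum_{p\in P}\mathcal W_p^\chi f^\chi_{p,y}=0.$$
Each summand is smooth, by Proposition 3. So each $f^\chi_{p,y}$ is a combination of centered isotropic Gaussians, by Proposition 4. It then vanishes, by Lemma 5.

Fourier inversion on $Z$ now gives, for each $x\in X$ and almost every $y$,
$$\sum_{i:\,p_i=x}c_i\,\rho_{A_i}*\nu_{i,y}=0.$$
This is a relation on $T_xX\times\mathcal M'$ among the wrappings of distinct Gaussians based at the points $(0,q_i)$. By hypothesis, its coefficients vanish. ∎

### 3.5 General Symmetric Spaces

**Theorem 1.** *Let $\mathcal M$ be a Riemannian symmetric space, or a manifold with a finite Riemannian cover that is one. Then the wrappings of distinct Gaussians $N(m,\Sigma)$ are linearly independent. In particular, the wrapping of a Gaussian mixture determines its distinct components and their weights.*

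*Proof.* By Lemma 1, it suffices to treat spaces of the form (3). We use induction on $s$. Proposition 2 is the case $s=0$. Proposition 5 replaces $X_1$ by a Euclidean factor, which can be absorbed into $\mathcal H$. ∎

## 4 Applications to Comparing Populations

Let $\mathcal M$ be as in Theorem 1. Let $\varphi$ be a smooth isometric trivialization of $T\mathcal M$ over an open set $\Omega$, such as a punctured sphere. Base points are required to lie in $\Omega$, while wrapping uses the exponential map of $\mathcal M$.

### 4.1 A Metric on Populations

For mixtures $\mu_0=\sum_iw_0^i\eta_0^i$ and $\mu_1=\sum_jw_1^j\eta_1^j$, the distance of [18, Proposition 9 and Theorem 2] is
$$MW_2^\varphi(\mu_0,\mu_1)^2=\min_{\omega\in\Pi(w_0,w_1)}\sum_{i,j}\omega_{ij}W_2^\varphi(\eta_0^i,\eta_1^j)^2.\tag{8}$$
The minimum is over couplings of the weights. The cost $(W_2^\varphi)^2$ is the squared Riemannian distance between the base points, plus the squared Bures–Wasserstein distance between the covariances expressed in the frame $\varphi$. Theorem 1 gives the following at once.

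**Corollary 1.** *The assignment $(\bar\mu_0,\bar\mu_1)\mapsto MW_2^\varphi(\mu_0,\mu_1)$ is a well-defined metric on wrapped Gaussian mixtures with base points in $\Omega$.*

**Example 1.** The corollary applies to the triangle space and the pre-shape spheres used in [18]. It also applies to Kendall's planar shape spaces, compact connected Lie groups with bi-invariant metrics, Grassmannians, and positive-definite matrices with the affine-invariant metric. Spherical space forms, compact flat manifolds, and all finite products of these examples are included.

### 4.2 Estimation from Samples

Analyticity makes Theorem 1 quantitative. The argument follows the one used for polynomial families in [1].

**Theorem 2.** *Fix $\ell\geq1$ and a compact set $\mathcal K$ of parameters $(m,\Sigma)$ with $m\in\Omega$. There are bounded Lipschitz functions $\psi_1,\dots,\psi_r$ on $\mathcal M$, and constants $C$ and $\theta\in(0,1]$, such that*
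$$MW_2^\varphi(\mu_0,\mu_1)\le C\max_j\left|\int\psi_j\,d(\bar\mu_0-\bar\mu_1)\right|^\theta\tag{9}$$
*for all mixtures with at most $\ell$ components in $\mathcal K$. Consequently, from $n$ independent samples of $\bar\mu$ one can construct an estimator with $\mathbb E\,MW_2^\varphi(\hat\mu,\mu)=O(n^{-\theta/2})$, uniformly over this class.*

*Proof.* Write the cover (3) as $\mathcal C\times\mathcal H$ with $\mathcal C$ compact. Take products of an eigenfunction on $\mathcal C$ and a smooth compactly supported function on $\mathcal H$, and sum them over the fibers of the cover. The resulting functions $\psi$ are bounded and Lipschitz, and they separate finite measures on $\mathcal M$.

Their integrals against a wrapped Gaussian are analytic in $(m,\Sigma)$. To see this, lift as in Lemma 1 and integrate over the tangent vector in $\mathcal C$ and the endpoint in $\mathcal H$. The endpoint ranges over a compact set. The integrand is analytic in the parameters, with locally uniform Gaussian decay in the tangent vector for nearby complex parameters.

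Enlarge $\mathcal K$ to a finite union of closed coordinate cubes in the parameter manifold. Pairs of mixtures are then parametrized by a compact subanalytic set $\Xi$. The functions $u_\psi=\int\psi\,d(\bar\mu_0-\bar\mu_1)$ are analytic on the ambient manifold. The ring of analytic functions near a closed cube is Noetherian [7]. So finitely many $u_{\psi_j}$ have the same common zeros in $\Xi$ as the whole family. By Theorem 1, these zeros are exactly the pairs with $\mu_0=\mu_1$.

Embed the parameter manifold analytically in a Euclidean space [14]. Let $v$ be the Euclidean 2-Wasserstein distance between the two mixing measures. It is a continuous semialgebraic function of the weights and embedded atoms, so it is subanalytic on $\Xi$. It vanishes wherever $u=\max_j|u_{\psi_j}|$ does. The Łojasiewicz inequality for continuous subanalytic functions on a compact set [2, Theorem 6.4] gives $v\le Cu^\theta$. On $\mathcal K$, the distance $W_2^\varphi$ is at most a constant times the embedded distance. Together with (8), this proves (9).

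Finally, choose $\hat\mu$ measurably in the class to minimize the largest discrepancy between its $r$ moments and the sample means. Its moment error is at most twice the largest sampling error, which has expectation $O(n^{-1/2})$. Apply (9) and Jensen's inequality. ∎

By the triangle inequality, the distance between two sampled populations is estimated at the same rate.

## 5 Conclusion & Discussion

On a symmetric space, wrapping loses no information about a finite Gaussian mixture. The tangent-bundle description in [18] is therefore determined by the population, and for a fixed frame so is the distance.

Two limitations remain. The exponent in Theorem 2 is not explicit, and we do not claim that it is optimal. The proof also relies on the flats and isotropy groups of a symmetric space. It does not cover general Stiefel manifolds, or the singular shape spaces of three-dimensional configurations [16].

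## References

1. M. Belkin and K. Sinha. Polynomial learning of distribution families. *Proc. FOCS*, 2010.
2. E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.
3. E. Chevallier, D. Li, Y. Lu and D. Dunson. Exponential-wrapped distributions on symmetric spaces. arXiv:2009.01983.
4. W.-L. Chow. Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung. *Math. Ann.* 117, 1939.
5. J. Delon and A. Desolneux. A Wasserstein-type distance in the space of Gaussian mixture models. *SIAM J. Imaging Sci.* 13, 2020.
6. T. de Surrel, F. Lotte, S. Chevallier and F. Yger. Wrapped Gaussian on the manifold of symmetric positive definite matrices. arXiv:2502.01512.
7. J. Frisch. Points de platitude d'un morphisme d'espaces analytiques complexes. *Invent. Math.* 4, 1967.
8. S. Helgason. *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press, 1978.
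9. J. Hertrich, F. A. Ba and G. Steidl. Sparse mixture models inspired by ANOVA decompositions. arXiv:2105.14893.
10. H. Holzmann, A. Munk and B. Stratmann. Identifiability of finite mixtures, with applications to circular distributions. *Sankhyā* 66, 2004.
11. J. T. Kent. Identifiability of finite mixtures for directional data. *Ann. Statist.* 11, 1983.
12. A. Mallasto and A. Feragen. Optimal transport distance between wrapped Gaussian distributions. *MaxEnt Workshop*, 2018.
13. F. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz* 5, 1993.
14. H. Grauert. On Levi's problem and the imbedding of real-analytic manifolds. *Ann. of Math.* 68, 1958.
15. D. Ragozin. Zonal measure algebras on isotropy irreducible homogeneous spaces. *J. Funct. Anal.* 17, 1974.
16. C. Small. *The Statistical Theory of Shape*. Springer, 1996.
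17. H. Teicher. Identifiability of finite mixtures. *Ann. Math. Statist.* 34, 1963.
18. M. Wilson, T. Needham, C. Park, S. Kundu and A. Srivastava. A Wasserstein-type distance for Gaussian mixtures on vector bundles with applications to shape analysis. arXiv:2311.16988.
19. J. A. Wolf. *Spaces of Constant Curvature*, 6th ed. AMS Chelsea, 2011.
20. S. Yakowitz and J. Spragins. On the identifiability of finite mixtures. *Ann. Math. Statist.* 39, 1968.

## Appendix A. Periodic Entire Functions with a Zero of High Order

**Lemma 6.** *Let $u$ be entire on $\mathbb C^r$ and $2\pi$-periodic in each variable, with $|u(z)|\le e^{b|\operatorname{Im}z|^2}$ for some $b>0$. If $u$ vanishes at $0$ to order at least $j$, then $|u|\le Ce^{-cj^2}$ on $\mathbb R^r$, where $C,c>0$ depend only on $b$ and $r$.*

*Proof.* Split $u$ into $2^r$ parts, each even or odd in every variable. Each part satisfies the hypotheses, so we may assume that $u$ is one of them. Then $u^2$ is even and periodic in every variable, and hence
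$$u(z)^2=g(1-\cos z_1,\dots,1-\cos z_r)$$
for an entire function $g$. This function vanishes at $0$ to order at least $j$.

If $|1-\cos z|\le e^s$ with $s\ge0$, then $e^{|\operatorname{Im}z|}\le2|\cos z|+1\le5e^s$. So $\log|g|\le2br(s+\log5)^2$ on the polydisc of radius $e^s$. Real points $z$ map into the closed polydisc of radius $2$. For $e^s\ge2$, the Schwarz lemma therefore gives
$$\log|u(z)|^2\le j\log2-js+2br(s+\log5)^2.$$
For large $j$, take $s=j/(4br)$. The right side is then $-j^2/(8br)+O(j)$. The remaining values of $j$ are absorbed into $C$. ∎

A linear change of variables gives the same statement for any lattice of periods.
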